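# DIRECTIONS NEEDED IN THE SECOND-ORDER CHARACTERIZATION OF CONVEXITY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A regular locally Lipschitz function is convex if its second-order upper Dini derivative is nonnegative at every point in every direction. Pastor showed that countably many point–direction pairs may be omitted. We study how far the set of directions can be reduced when it varies with the point. For $n\ge2$ and $\alpha,\beta\in(0,1]$, testing along an arbitrary pointwise dense family of $\beta$-Hölder direction fields characterizes convexity of $C^{1,\alpha}$ functions on $\mathbf R^n$ if and only if $\alpha+\beta>1$. For regular locally Lipschitz functions on $\mathbf R^n$, Lipschitz fields suffice and no weaker concave modulus of continuity does.

On every nonzero separable Banach space, we also construct a function which is convex on no segment, although at each point its second-order upper Dini derivative equals $+\infty$ in all unit directions but at most one. Its gradient can have any prescribed concave non-Lipschitz modulus of continuity. Finally, we answer Pastor's question on strict convexity of regular functions.

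2020 AMS *Mathematics subject classification.* 26B25, 49J52, 26A27.

*Keywords and phrases.* Second-order Dini derivative, convexity, direction field, exceptional set, Young's inequality for Stieltjes sums.

## 1. Introduction and preliminaries

A twice differentiable function on $\mathbf R^n$ is convex as soon as, at each point, its second derivative is nonnegative in a dense set of directions. These sets may depend on the point in any way, because the second derivative is a quadratic form. By Rademacher's theorem, the same is true for functions with a Lipschitz gradient. The aim of this paper is to find what remains of this principle for rougher functions.

Throughout, $X$ is a real Banach space with unit sphere $S_X$, and $S$ is the Euclidean unit sphere of $\mathbf R^n$. For a locally Lipschitz function $f$, we write $f'(x;h)$ for the one-sided directional derivative, $f^\circ(x;h)$ for the Clarke derivative and $\partial_cf(x)$ for the Clarke generalized gradient. We call $f$ *regular* if it is locally Lipschitz and $f'(x;h)$ exists and equals $f^\circ(x;h)$ for all $x,h$. Every $C^1$ function is regular.

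We recall from [**6**, Section 2.1] that $f^\circ(x;\cdot)$ is the support function of $\partial_cf(x)$ and that $f^\circ$ is jointly upper semicontinuous. In $\mathbf R^n$, the mapping $\partial_cf$ is upper semicontinuous.

For a regular function, put
$$\Delta_f(x;h,t)=f'(x+th;h)-f'(x;h),\qquad f_+^{\prime u}(x;h,h)=\limsup_{t\downarrow0}\frac{\Delta_f(x;h,t)}t .$$
The latter quantity is positively homogeneous of degree two in $h$. Bednařík and Pastor [**4**] proved that its nonnegativity for all $x,h$ characterizes convexity. Pastor then allowed exceptions.

**Theorem 1.1** [**11**, Theorem 3.1]. *A regular function $f$ on an open convex set $U\subset X$ is convex if and only if the following holds for every line $\ell$ and each unit vector $h$ parallel to it: on $\ell\cap U$, the function $f_+^{\prime u}(\cdot\,;h,h)$ is nonnegative almost everywhere and equals $-\infty$ at no more than countably many points.*

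In particular, any countable set of pairs $(x,h)$ can be left untested [**11**, Corollary 3.1].

By a *modulus* we mean a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ which vanishes exactly at $0$. It satisfies
$$\min\{1,t/r\}\le \omega(t)/\omega(r)\qquad(t\ge0,\ r>0).\tag{1}$$
Either $\omega(t)/t$ is bounded, or it tends to $\infty$ as $t\downarrow0$. In the second case we call $\omega$ *non-Lipschitz*.

We write $[F]_\omega=\sup_{x\neq y}\|F(x)-F(y)\|/\omega(\|x-y\|)$. The class $C^{1,\omega}$ consists of the Fréchet differentiable functions with $[\nabla f]_\omega<\infty$. For $\omega(t)=t^\alpha$ we write $[F]_\alpha$ and $C^{1,\alpha}$. "Smooth" means $C^\infty$.

The main results are stated in Section 2 and proved in Sections 3–5. Section 6 discusses their assumptions and strict convexity.

## 2. Choice of the directions

A *direction field* on $U\subset\mathbf R^n$ is a mapping $v:U\to S$. A family $\mathcal V$ of direction fields is *pointwise dense* if $\{v(x):v\in\mathcal V\}$ is dense in $S$ for each $x\in U$. We consider the condition
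$$f_+^{\prime u}(x;v(x),v(x))\ge0\quad\text{for all }x\in U,\ v\in\mathcal V.\tag{2}$$
For a pointwise dense family of constant fields, (2) gives convexity by the one-dimensional theory and continuity. A variable field may be tangent to a given line at only one point, so that argument is no longer available.

**Theorem 2.1.** *Let $U\subset\mathbf R^n$ be open and convex, let $f:U\to\mathbf R$, and let $\mathcal V$ be a pointwise dense family of direction fields on $U$. Assume one of the following.*

(a) *$f$ is regular and each $v\in\mathcal V$ is locally Lipschitz.*

(b) *$f$ has a locally $\alpha$-Hölder gradient and each $v\in\mathcal V$ is locally $\beta$-Hölder, where $\alpha,\beta\in(0,1]$ and $\alpha+\beta>1$.*

*Then $f$ is convex if and only if* (2) *holds.*

Our main result shows that the range in (b) is exact. The test fails already for $\alpha+\beta=1$, and it fails for arbitrarily small perturbations of constant fields.

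**Theorem 2.2.** *Let $n\ge2$, $\alpha,\beta>0$ and $\alpha+\beta\le1$. Given sequences $\nu_j\in S$ and $\varepsilon_j>0$, there are a bounded nonconvex $f\in C^{1,\alpha}(\mathbf R^n)$ and direction fields $v_j$ on $\mathbf R^n$ such that $\|v_j-\nu_j\|_\infty+[v_j]_\beta<\varepsilon_j$ and*
$$f_+^{\prime u}(x;v_j(x),v_j(x))=+\infty\quad\text{for all }x\in\mathbf R^n,\ j\in\mathbf N.$$

If $(\nu_j)$ is dense in $S$ and $\varepsilon_j\to0$, then the family $\{v_j\}$ is pointwise dense.

When no continuity is required of the choice of directions, even a single direction at each point cannot be spared.

**Theorem 2.3.** *Suppose that countably many continuous linear functionals separate the points of $X\ne\{0\}$; for instance, let $X$ be separable. For every non-Lipschitz modulus $\omega$, there is a Lipschitz function $f\in C^{1,\omega}(X)$ which is convex on no nondegenerate segment and satisfies, at each $x\in X$,*
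$$f_+^{\prime u}(x;h,h)=+\infty\quad\text{for all }h\in S_X\text{ with at most one exception.}$$

Convexity has also been characterized by Peano-type second derivatives [**7, 9**] and by second-order subdifferentials or subderivatives [**5, 12, 13**]. Exceptional sets of points are studied in [**8, 14**]. The closest work on variable directions that we know is by Bardi and Dragoni [**3**], who characterize convexity along the trajectories of given vector fields by viscosity inequalities. We have found neither the threshold $\alpha+\beta=1$ nor Theorem 2.3 for $\dim X\ge2$ in the literature.

For $X=\mathbf R$ there are only two directions. Apart from the modulus, Theorem 2.3 then follows from the classical fact that a typical continuous function has bilateral upper derivative $+\infty$ everywhere, see [**2, 10**].

We borrow three standard devices. Touching a nonconvex function from above comes from viscosity theory, see [**1**]. The deletion of partition points in Lemma 3.1 is Young's [**16**], as is the use of lacunary sums to defeat his estimate when $\alpha+\beta=1$. Combining rapid oscillations with Baire's theorem goes back to [**2**].

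## 3. Convexity along direction fields

Theorem 2.1 rests on a maximum principle for a single field.

**Lemma 3.1.** *Let $f$ and a direction field $v$ have the regularity in* (a) *or* (b) *near $x_0$, and let $f$ have a local maximum at $x_0$. Then there is no $c>0$ such that*
$$f_+^{\prime u}(x;v(x),v(x))>2c\tag{3}$$
*throughout a neighborhood of $x_0$.*

*Proof.* Suppose that there is such a $c$. We may assume that $f(x_0)=0$. Take $r>0$ so small that $f\le0$ and (3) hold on the ball $B=B(x_0,2r)$.

*Case* (a). Regularity gives $f^\circ(x_0;\cdot)\le0$, so $\partial_cf(x_0)=\{0\}$. After decreasing $r$, we may assume that $v$ is $L$-Lipschitz on $B$ for some $L>0$, and that all generalized gradients on $B$ have norm at most $c/L$.

The function $u(x)=f'(x;v(x))$ is upper semicontinuous. By (3), for each $x\in B$ there are arbitrarily small $\tau>0$ with
$$u(x+\tau v(x))\ge f'(x+\tau v(x);v(x))-c\tau>u(x)+c\tau.\tag{4}$$
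The set
$$K=\{(x,t):|x-x_0|\le t\le r,\ \ u(x)\ge ct,\ \ f(x)\ge ct^2/2-crt/4\}$$
is compact and contains $(x_0,0)$. Choose $(x,t)\in K$ with $t$ maximal. We have
$$f(x+\tau v(x))\ge f(x)+ct\tau+o(\tau).$$
If $t<r$, then $(x+\tau v(x),t+\tau)\in K$ for every sufficiently small $\tau$ satisfying (4). Hence $t=r$, and $f(x)\ge cr^2/4>0$, a contradiction.

*Case* (b). Put $F=\nabla f$ and $\theta=\alpha+\beta$. Let $A$ bound $[F]_\alpha$ and $[v]_\beta$ on $B$, and put
$$C=A^2\Bigl(1+2^\theta\sum_{p\ge1}p^{-\theta}\Bigr).$$
Decrease $r$ so that $Cr^{\theta-1}\le c$.

Fix $0<\delta<r$. By continuity and compactness, there is a finite set $T\subset(0,\delta)$ such that each $x$ with $|x-x_0|\le r$ satisfies $\Delta_f(x;v(x),\tau)>2c\tau$ for some $\tau\in T$. Starting from $x_0$ and $t_0=0$, use these steps to define
$$x_{j+1}=x_j+\tau_jv(x_j),\qquad t_{j+1}=t_j+\tau_j .$$
Stop at the first $m$ with $t_m\ge r$. Write $F_j=F(x_j)$ and $v_j=v(x_j)$. Then $F_0=0$, and
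$$\sum_{j<k}\langle F_{j+1}-F_j,v_j\rangle\ge2ct_k\qquad(k<m).$$

We delete the interior vertices from this Stieltjes sum one at a time. Deleting a vertex $j$ whose current neighbors are $i<j<l$ changes the sum by
$$|\langle F_l-F_j,v_j-v_i\rangle|\le A^2(t_l-t_i)^\theta$$
in absolute value. When $p$ interior vertices remain, one of them has $t_l-t_i\le2t_k/p$. At the end we are left with $\langle F_k,v_0\rangle$, which differs from $\langle F_k,v_k\rangle$ by at most $A^2t_k^\theta$. Therefore
$$\langle F_k,v_k\rangle\ge2ct_k-Ct_k^\theta\ge ct_k\qquad(k<m).$$
It follows that
$$0\ge f(x_m)\ge\sum_{k<m}\tau_k(ct_k-A\delta^\alpha).$$
The right side tends to $cr^2/2>0$ as $\delta\downarrow0$, a contradiction. □

*Proof of Theorem 2.1.* A convex function has nondecreasing slopes on lines, so it satisfies (2).

Conversely, suppose that (2) holds and $f$ is not convex. After a rigid motion and the subtraction of an affine function, we have $f(\pm d,0)=0<\mu:=f(0,0)$ in coordinates $(s,y)\in\mathbf R\times\mathbf R^{n-1}$. Take a cylinder $\{|s|\le d,\ |y|\le r\}\subset U$ with $f<\mu/2$ on both bases, and put
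$$\phi(s,y)=A|y|^2-\frac{\mu s^2}{2d^2}.$$
For large $A$, we have $f-\phi<\mu$ on the boundary of the cylinder. Thus $f-\phi$ has a local maximum at an interior point $x_0$.

The set $\{h\in S:D^2\phi(h,h)<0\}$ is nonempty and open, so it contains $v(x_0)$ for some $v\in\mathcal V$. By (2),
$$(f-\phi)_+^{\prime u}(x;v(x),v(x))\ge-D^2\phi(v(x),v(x)).$$
The right side exceeds a positive constant near $x_0$, contrary to Lemma 3.1. □

For example, it is enough to test a fixed countable set of points on each line.

**Corollary 3.1.** *Let $n\ge2$. A regular function $f$ on an open convex set $U\subset\mathbf R^n$ is convex if and only if $f_+^{\prime u}(x;h,h)\ge0$ for all $(x,h)\in U\times S$ with $\langle x,h\rangle$ rational.*

*Proof.* The preceding proof needs only a field defined near $x_0$ whose value at $x_0$ lies in a given nonempty open subset of $S$. If $x_0\ne0$, that subset contains a vector $h$, not parallel to $x_0$, with $q=\langle x_0,h\rangle$ rational. The implicit function theorem gives a smooth direction field $v$ near $x_0$ with $v(x_0)=h$ and $\langle x,v(x)\rangle=q$.

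Hence $f$ is convex on each open convex subset of $U\setminus\{0\}$. Every segment in $U$ is a limit of segments avoiding $0$, so $f$ is convex on $U$. □

## 4. The critical exponents

In Lemmas 4.1–4.3 we fix $0<\alpha<1$ and $\beta=1-\alpha$. Points of the plane are written $z=(s,y)$, and the subscripts $s,y$ denote partial derivatives.

We seek a periodic function and a nearly horizontal field such that, from every point, some straight step along the field increases the slope. The difficult points are those where the horizontal slope is already maximal on its horizontal line. Lemma 4.1 handles them on a discrete family of lines, using the failure of Young's estimate. Lemma 4.2 handles the remaining lines by tilting the field toward lines with a larger maximal slope.

Fix a smooth $\varphi:\mathbf R\to[0,1]$ supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$.

**Lemma 4.1.** *There is $C_0=C_0(\alpha)$ with the following property. For each $N>0$ there are finitely many intervals $(c_i,d_i)$, called gaps, with disjoint closures in $(0,1)$, a function $H\in C_c^\infty((0,1))$, and a smooth function $W(s,y)$, $\pi$-periodic in $y$, such that*

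(i) *$W_s<0$ if $s$ lies in a gap, $W_s=0$ otherwise, and $\nabla W=0$ for $s\notin(0,1)$;*

(ii) *$[\nabla W]_\alpha\le C_0$ and $[H]_\beta\le C_0$;*

(iii) *the functions $g_i(y)=H(c_i)\bigl(W_y(d_i,y)-W_y(c_i,y)\bigr)$ satisfy $\sum_ig_i(0)\ge N$.*

*Proof.* Fix a smooth $\Theta$ with $\Theta=0$ on $(-\infty,0]$, $\Theta=1$ on $[1,\infty)$ and $\Theta'>0$ on $(0,1)$. Choose $\lambda\ge2$ with $\lambda^\beta\ge8N$.

We proceed in stages. At stage $j$, let $G_j$ be $(0,1)$ with the closures of all earlier gaps removed. Choose $u=u_j$ with $1/u$ an even positive integer, and put $R=R_j=\lambda u$. We take $u$ so small that $u_j\le u_{j-1}/2$ if $j>1$, that
$$R\,\mathrm{Lip}(H^1+\dots+H^{j-1})\le R^\beta/2,\tag{5}$$
and that $G_j$ contains disjoint blocks $[c-R,c+2R]$, $c\in A_j$, covering at least half of its measure.

Each block receives two new gaps, $(c,c+u)$ and $(c+R,c+R+u)$. Define
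$$H^j(s)=R^\beta\sum_{c\in A_j}\varphi\Bigl(\frac{s-c}R\Bigr),$$
$$W^j(s,y)=-u^{1+\alpha}\sum_{c\in A_j}\Bigl[\Theta\Bigl(\frac{s-c}u\Bigr)\Bigl(2-\sin\frac yu\Bigr)+\Theta\Bigl(\frac{s-c-R}u\Bigr)\Bigl(2+\sin\frac yu\Bigr)\Bigr].$$
The new gaps occupy at least the fraction $1/(3\lambda)$ of $G_j$. So after finitely many stages the gaps have total length at least $1/2$. We then stop and put $H=\sum H^j$ and $W=\sum W^j$.

The derivative $W^j_s$ is negative over the gaps of stage $j$ and zero elsewhere. Moreover,
$$W^j_y=u^\alpha\cos\frac yu\sum_{c\in A_j}\Bigl[\Theta\Bigl(\frac{s-c}u\Bigr)-\Theta\Bigl(\frac{s-c-R}u\Bigr)\Bigr]$$
vanishes outside the blocks. This proves (i).

With a constant $C$ depending only on $\Theta$ and $\varphi$,
$$|\nabla W^j(z)-\nabla W^j(z')|\le C\min\{u_j^\alpha,\ u_j^{\alpha-1}|z-z'|\},$$
$$|H^j(s)-H^j(s')|\le C\min\{R_j^\beta,\ R_j^{\beta-1}|s-s'|\}.$$
Use the first term of each minimum for scales below the distance between the two points, and the second for scales above it. The resulting sums are dominated by geometric series, which gives (ii).

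Across the two gaps of a block of stage $j$, the increments of $W_y(\cdot,0)$ are $u^\alpha$ and $-u^\alpha$. Indeed, $W^k_{sy}=0$ over these gaps for $k\ne j$. Next, $H^j(c)=R^\beta$, $H^j(c+R)=0$, and all later $H^k$ vanish at both points. By (5), the two gaps contribute to the sum in (iii)
$$u^\alpha\bigl(H(c)-H(c+R)\bigr)\ge\tfrac12u^\alpha R^\beta=\tfrac14\lambda^\beta\cdot2u .$$
Summing over all blocks gives at least $\lambda^\beta/8\ge N$. □

**Lemma 4.2.** *There is $C_1=C_1(\alpha)$ with the following property. For each $N>0$ there are smooth functions $P(s,y)$, $E(s)$, $Q(s)$, periodic in each variable, and numbers $b_0,\tau_1>0$ such that*

(i) *$[\nabla P]_\alpha\le C_1$ and $[E]_\beta\le C_1$;*

(ii) *for every $z=(s,y)$ and $0<b<b_0$, there is $\tau\in(0,\tau_1]$ with*
$$\Delta_{P+bQ}(z;w,\tau)\ge Nb\tau,\qquad\text{where }w=(1,bE(s)).\tag{6}$$

*Proof.* 1. *Parameters.* Apply Lemma 4.1 with $12(N+3)$ in place of $N$. The $g_i$ are continuous and $\pi$-periodic, so we can choose $0<\delta<1$ such that
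$$2\delta\|H\|_\infty\le\tfrac12,\qquad |g_i(y)-g_i(0)|\le\tfrac12(d_i-c_i)\quad\text{whenever }|\sin y|\le\delta.\tag{7}$$
Then choose an integer $m\ge2$ with $m^\beta\delta\ge2(N+2)$, and put $L=12m$.

Define three positive functions and their maximum by
$$M_0(y)=3+\cos y,\qquad M_\pm(y)=M_0(y)+\tfrac\delta2(\mp\sin y-\delta),\qquad M=\max\{M_0,M_+,M_-\}.$$
They satisfy
$$M_0(y)=M(y)\ \Rightarrow\ |\sin y|\le\delta,\qquad M_\pm(y)=M(y)\ \Rightarrow\ \pm M_\pm'(y)\ge\delta/2.\tag{8}$$
For the second implication, note that $M_\pm\ge M_0$ forces $\mp\sin y\ge\delta$, while $\pm M_\pm'=\mp\sin y-\frac\delta2\cos y$.

2. *The functions $P$ and $E$.* Fix $\sigma\in C_c^\infty((-1,2))$, independent of $N$, with $\sigma'=1$ on $[0,1]$ and $\sigma'<1$ elsewhere. Put
$$K_0=\{0,3,\dots,3(m-1)\}+L\mathbf Z,\qquad K_+=5m+L\mathbf Z,\qquad K_-=9m+L\mathbf Z.$$
For $\iota\in\{0,+,-\}$ and $k\in K_\iota$, call $(k-1,k+2)$ a *cell of type* $\iota$. The cells are disjoint. Define $P$, up to a constant, by the locally finite sum of gradients
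$$\nabla P=\sum_\iota\sum_{k\in K_\iota}\nabla\bigl[\sigma(s-k)M_\iota(y)\bigr]+\sum_{k\in K_0}\nabla W(s-k,y),$$
and put
$$E(s)=\sum_{k\in K_0}H(s-k)+m^\beta\sum_{k\in K_+}\varphi\Bigl(\frac{s-k}m\Bigr)-m^\beta\sum_{k\in K_-}\varphi\Bigl(\frac{s-k}m\Bigr).$$
Within each sum, the terms have disjoint supports and Hölder seminorms bounded in terms of $\alpha$. This gives (i).

Both $\nabla P$ and $E$ are $L$-periodic in $s$, and $\nabla P$ is $2\pi$-periodic in $y$. At the end of the proof we subtract a linear function to make $P$ itself periodic. This affects neither (i) nor (6).

Let
$$Z_0=K_0+\Bigl([0,1]\setminus\bigcup_i(c_i,d_i)\Bigr),\qquad Z_\pm=K_\pm+[0,1].$$
Over a cell of type $\iota$ we have
$$P_s(s,y)\le M_\iota(y),\quad\text{with equality exactly when }s\in Z_\iota.\tag{9}$$
Outside the cells $P_s=0$. Thus $\max_sP_s(s,y)=M(y)$. Also, $P_{sy}(s,y)=M_\iota'(y)$ for $s\in Z_\iota$, and $E=\pm m^\beta$ on $Z_\pm$.

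3. *The function $Q$.* To each component $(s,s')$ of $\mathbf R\setminus Z_0$ assign a number $\gamma(s)$. It is $g_i(0)$ if the component is $k+(c_i,d_i)$ with $k\in K_0$, and it is $0$ otherwise. Over one period these numbers add up to at least $(N+3)L$.

Hence there is a smooth $L$-periodic function $q$ such that
$$q'=N+3\ \text{ on }Z_0,\qquad q(s')-q(s)\ge(N+3)(s'-s)-\gamma(s)\tag{10}$$
for every such component. Indeed, if we prescribe equality everywhere in (10), the increments over a period have a nonpositive sum. Increase the increment across one component to make the sum zero, and interpolate smoothly. After subtracting its mean, $q$ has a periodic primitive $Q$.

4. *Choice of the step.* For $z=(s,y)$ and $s'>s$, write $z'=(s',y)$ and $\tau=s'-s$. Taylor's formula gives, uniformly for bounded $\tau$,
$$\Delta_{P+bQ}(z;w,\tau)=P_s(z')-P_s(z)+b\,\Gamma(z,s')+O(b^2),\tag{11}$$
where
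$$\Gamma(z,s')=E(s)\bigl[P_y(z')-P_y(z)+\tau P_{sy}(z')\bigr]+q(s')-q(s).$$

Suppose that $P_s(z)=M(y)$. Then $s\in Z_\iota$ and $M_\iota(y)=M(y)$ for some $\iota$. We claim that there is $s'\in Z_\iota$, $s'>s$, with
$$\Gamma(z,s')\ge(N+2)\tau.\tag{12}$$

If $\iota=\pm$, take $s'=s+L$. Periodicity and (8) give
$$\Gamma=\pm m^\beta LM_\pm'(y)\ge m^\beta\delta L/2\ge(N+2)L.$$

If $\iota=0$, then $|M_0'(y)|=|\sin y|\le\delta$. There are three cases.

* If $s$ is not the right endpoint of a component of $Z_0$, take $s'>s$ in the same component. The contribution of $W$ vanishes, and
$$\Gamma=2\tau E(s)M_0'(y)+(N+3)\tau.$$
* If $s=k+c_i$ with $k\in K_0$, take $s'=k+d_i$. Then
$$\Gamma\ge2\tau H(c_i)M_0'(y)+g_i(y)-g_i(0)+(N+3)\tau.$$
* If $s=k+1$ with $k\in K_0$, let $s'$ be the next point of $Z_0$. Since $E(s)=0$, we have $\Gamma\ge(N+3)\tau$.

Because $|E|\le\|H\|_\infty$ on $Z_0$, (7) yields (12) in each case.

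5. *Uniformity.* Fix $z_0=(s_0,y_0)$. If $P_s(z_0)<M(y_0)$, choose $s'>s_0$ with $P_s(s',y_0)=M(y_0)$. With this $s'$ fixed, $P_s(z')-P_s(z)$ exceeds a positive constant for $z$ near $z_0$.

If $P_s(z_0)=M(y_0)$, choose $\iota$ and $s'$ as in Step 4 and keep them fixed. For $z$ near $z_0$, continuity gives $\Gamma(z,s')\ge(N+1)\tau$. Such $z$ still lies over a cell of type $\iota$, so (9) gives
$$P_s(z')=M_\iota(y)\ge P_s(z).$$

In both cases, (11) proves (6) on a neighborhood of $z_0$ for all small $b$, with $\tau$ in a compact subset of $(0,\infty)$. Finitely many such neighborhoods cover a period rectangle. This gives $b_0$ and $\tau_1$. □

We now transfer this pattern to $\mathbf R^n$. Put
$$\|f\|_{1,\alpha}=\|f\|_\infty+\|\nabla f\|_\infty+[\nabla f]_\alpha,\qquad\|\eta\|_\beta=\|\eta\|_\infty+[\eta]_\beta.$$

**Lemma 4.3.** *Let $n\ge2$, $\nu\in S$, $f\in C_c^\infty(\mathbf R^n)$, $\eta\in C_c^\infty(\mathbf R^n;\nu^\perp)$, $l\in\mathbf N$ and $\varepsilon>0$. There are $p\in C_c^\infty(\mathbf R^n)$ and $\zeta\in C_c^\infty(\mathbf R^n;\nu^\perp)$ with $\|p\|_{1,\alpha}+\|\zeta\|_\beta<\varepsilon$ such that, whenever $|x|\le l$,*
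$$\Delta_{f+p}(x;\nu+\eta(x)+\zeta(x),t)>lt\quad\text{for some }t\in(0,1/l).$$

*Proof.* Let $v=\nu+\eta$, and let $\phi_s$ be its flow. Since $\langle v,\nu\rangle=1$, the map $(s,x')\mapsto\phi_s(x')$ is a diffeomorphism of $\mathbf R\times\nu^\perp$ onto $\mathbf R^n$. Identify $\nu^\perp$ with $\mathbf R^{n-1}$. Let $\Psi=(\Psi_1,\Psi_2)$ consist of the first two coordinates of the inverse map, and let $v^*$ be the second coordinate vector field. Then
$$D\Psi\,v=(1,0),\qquad D\Psi\,v^*=(0,1).$$
Since $\Psi_1(x)=\langle x,\nu\rangle$, the field $v^*$ takes values in $\nu^\perp$. Fix $\chi\in C_c^\infty(\mathbf R^n)$ equal to $1$ on $B(0,l+1)$.

We shall choose $\kappa>0$, then $N$, and finally $r>0$. With $P,E,Q$ from Lemma 4.2, put
$$a=\kappa r^\alpha,\qquad b=\kappa r^\beta,\qquad p=ar\,\chi\cdot(P+bQ)(\Psi/r),\qquad\zeta=b\,\chi\,E(\Psi_1/r)\,v^*.$$

Let $\Lambda$ be a Lipschitz constant of $\Psi$ on a ball containing the support of $\chi$. If $\psi$ is smooth and supported in that ball, $G$ is bounded and $0<\theta<1$, then
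$$[\psi\,G(\Psi/r)]_\theta\le\|\psi\|_\infty(\Lambda/r)^\theta[G]_\theta+[\psi]_\theta\|G\|_\infty .$$
Apply this to $\zeta$ and to the two terms of $\nabla p$ given by the product rule. For fixed $\kappa$ and $N$, Lemma 4.2(i) gives
$$\limsup_{r\downarrow0}\bigl(\|p\|_{1,\alpha}+\|\zeta\|_\beta\bigr)\le C_2\kappa,$$
where $C_2$ depends on $\alpha$, $v$ and $\chi$, but not on $N$. Choose $\kappa<\varepsilon/C_2$, and then $N$ with
$$\kappa^2N>l+\|D^2f\|_\infty\|v\|_\infty^2.\tag{13}$$

Let $r$ be small and $|x|\le l$. Put $h=v(x)+\zeta(x)$ and $z=\Psi(x)/r$. Then $D\Psi(x)h$ is exactly the vector $w$ in (6). Take the corresponding $\tau$ and set $t=r\tau$. For small $r$ we have $t<1/l$ and $x+th\in B(0,l+1)$. Moreover,
$$\Psi(x+th)/r=z+\tau w+O(t),\qquad D\Psi(x+th)h=w+O(t),$$
with constants independent of $x$ and $r$. Hence
$$\frac{\Delta_p(x;h,t)}t=\frac at\bigl(\Delta_{P+bQ}(z;w,\tau)+O(t)\bigr)\ge\frac{Nab}r-O(a).\tag{14}$$
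Now $ab/r=\kappa^2$, and $\Delta_f(x;h,t)\ge-t\|D^2f\|_\infty|h|^2$. As $r\downarrow0$, both $a$ and $\|\zeta\|_\infty$ tend to $0$. The assertion follows from (13). □

*Proof of Theorem 2.2.* The function we construct has a bounded gradient. We may therefore increase $\alpha$ and assume that $\alpha+\beta=1$.

Let $\mathcal F$ be the closure of $C_c^\infty(\mathbf R^n)$ in the norm $\|\cdot\|_{1,\alpha}$. Let $\mathcal G_j$ be the open ball with center $0$ and radius $\varepsilon_j$ in the closure of $C_c^\infty(\mathbf R^n;\nu_j^\perp)$ in the norm $\|\cdot\|_\beta$. The product $\mathcal F\times\prod_j\mathcal G_j$ is completely metrizable.

Let $\mathcal O_{j,l}$ consist of those $(f,\eta_1,\eta_2,\dots)$ for which every $x$ with $|x|\le l$ satisfies
$$\Delta_f(x;\nu_j+\eta_j(x),t)>lt\quad\text{for some }t\in(0,1/l).$$
For fixed $t$, the left side is continuous in $(f,\eta_j,x)$. Since the ball $|x|\le l$ is compact, $\mathcal O_{j,l}$ is open. It is dense by Lemma 4.3.

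By Baire's theorem, some $(f,\eta_1,\eta_2,\dots)$ belongs to all $\mathcal O_{j,l}$. Put $v_j=(\nu_j+\eta_j)/|\nu_j+\eta_j|$. By homogeneity, $f_+^{\prime u}(x;v_j(x),v_j(x))=+\infty$ for all $x$ and $j$.

The map $h\mapsto h/|h|$ is $1$-Lipschitz on $\{|h|\ge1\}$, so
$$\|v_j-\nu_j\|_\infty+[v_j]_\beta\le\|\eta_j\|_\beta<\varepsilon_j.$$
Finally, $f$ is bounded and nonconstant on $\mathbf R^n$, so it is not convex. □

## 5. One exceptional direction

The proof of Theorem 2.3 uses functions whose gradient stays nearly in the Euclidean unit ball, and whose slope nearly reaches $1$ on every unit segment. At a given point, the slope cannot be close to $1$ in two well-separated directions. In one of them it must therefore increase.

**Lemma 5.1.** *For each $k\in\mathbf N$ there is a smooth $p_k:\mathbf R^k\to\mathbf R$ such that $p_k$ and $D^2p_k$ are bounded, $|\nabla p_k|\le1+1/k$, and, for every $x$ and every unit vector $h$,*
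$$\langle\nabla p_k(x+th),h\rangle\ge1-\frac1{2k}\quad\text{for some }t\in(0,1].$$

*Proof.* The function $\Phi(x)=\sum_{i=1}^k3^{-i}\cos x_i$ is $1$-Lipschitz and is constant on no line. Indeed, let $i$ be the first coordinate that varies along the line. The $i$th term has oscillation $2\cdot3^{-i}$, and the later terms together have oscillation at most $3^{-i}$.

By analyticity, $\Phi$ is constant on no nondegenerate segment. By periodicity and compactness, its oscillation on every unit segment is at least $2c$ for some $c>0$.

Choose unit vectors $e_1,\dots,e_m$ such that each unit vector $h$ has $\langle e_j,h\rangle\ge1-1/(2k)$ for some $j$. Choose smooth $c$-periodic functions $\chi_j:\mathbf R\to[0,1]$ with disjoint supports, each equal to $1$ on an interval of length $d\in(0,c)$. Put
$$p_k(x)=\frac1\mu\sum_{j=1}^m\chi_j(\Phi(x))\sin\bigl(\mu\langle e_j,x\rangle\bigr).$$
This function and its derivatives are bounded, and $|\nabla p_k|\le1+O(1/\mu)$. Fix $\mu>4\pi/d$ so large that $|\nabla p_k|\le1+1/k$.

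Given $x$ and $h$, choose $j$ as above. The image of $[x,x+h]$ under $\Phi$ contains an interval of length $d$ on which $\chi_j=1$. Hence $\chi_j\circ\Phi=1$ on a subsegment of length at least $d$. There $\nabla p_k=\cos(\mu\langle e_j,\cdot\rangle)e_j$, and the phase varies by more than $2\pi$. So $\nabla p_k=e_j$ at some interior point of the subsegment. □

*Proof of Theorem 2.3.* Take separating functionals $x_i^*$ with $\|x_i^*\|\le2^{-i}$. They define an injective operator $T:X\to\ell_2$ of norm at most $1$. Let $T_k:X\to\mathbf R^k$ consist of its first $k$ coordinates. Let $A_k\ge1$ bound $|p_k|$ and $\|D^2p_k\|$, and put
$$a_k=\frac{2^{-k}\omega(r_k)}{A_k},\qquad\Lambda_k=\frac{a_kA_k}{r_k},\qquad f_k(x)=a_kr_k\,p_k(T_kx/r_k).$$
Since $\omega$ is non-Lipschitz, we can choose $r_k\in(0,1/k)$ successively so that
$$a_k\le\frac{a_{k-1}}k\quad(k\ge2),\qquad\frac{a_k}{r_k}\ge k\Bigl(1+\sum_{j<k}\Lambda_j\Bigr).\tag{15}$$

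We have $|f_k|\le2^{-k}\omega(1)$, $\|\nabla f_k\|\le2a_k$ and $\mathrm{Lip}(\nabla f_k)\le\Lambda_k$. By (1), $[\nabla f_k]_\omega\le2^{2-k}$. Thus $f=\sum f_k$ is a Lipschitz function in $C^{1,\omega}(X)$.

Fix $x$ and two distinct unit vectors. Rescale them by positive factors to vectors $h,h'$ with $|Th|=|Th'|=1$. Then $Th\ne Th'$, so $|T(h+h')|=2-6\gamma$ for some $\gamma>0$.

Put $\xi_k=\nabla p_k(T_kx/r_k)$. For large $k$ we have $\langle\xi_k,T_k(h+h')\rangle\le2-4\gamma$. So one of the two vectors, say $h$, satisfies
$$\langle\xi_k,T_kh\rangle\le1-2\gamma\tag{16}$$
for infinitely many $k$. Since $|T_kh|\to1$, Lemma 5.1 gives, for large $k$, a number $t_k\in(0,2r_k]$ with
$$\langle\nabla p_k(T_k(x+t_kh)/r_k),T_kh\rangle\ge1-\gamma .$$
For large $k$ satisfying (16), it follows from (15) that
$$\Delta_f(x;h,t_k)\ge\gamma a_k-2r_k\|h\|^2\sum_{j<k}\Lambda_j-4\|h\|\sum_{j>k}a_j=(\gamma-o(1))a_k.$$
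As $a_k/t_k\ge k/2$, we obtain $f_+^{\prime u}(x;h,h)=+\infty$. Thus no point has two exceptional directions.

If $f$ were convex on a nondegenerate segment with unit direction $h$, its slope there would be monotone. By Lebesgue's theorem, the slope would have a finite derivative at some interior point. Both $h$ and $-h$ would be exceptional at that point, which is impossible. □

## 6. Discussion of the theorems

### 6.1. The Lipschitz assumption in Theorem 2.1

The construction of Section 4 also applies to general moduli.

**Proposition 6.1.** *Let $n\ge2$, and let $\omega,\rho$ be moduli with $\limsup_{r\downarrow0}\omega(r)\rho(r)/r=\infty$. Then the conclusion of Theorem 2.2 holds with $C^{1,\omega}$ and $[\,\cdot\,]_\rho$ in place of $C^{1,\alpha}$ and $[\,\cdot\,]_\beta$.*

*Proof.* Fix $P,E,Q$ from Lemma 4.2 for $N=1$ and $\alpha=1/2$. In the proof of Lemma 4.3, take $a=\kappa\omega(r)$ and $b=\kappa\rho(r)$, with $\kappa,r\le1$.

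The maps $\nabla p$ and $\zeta$ are bounded by $Ca$ and $Cb$, and have Lipschitz constants at most $Ca/r$ and $Cb/r$. Here $C$ is independent of $\kappa$ and $r$. By (1), $[\nabla p]_\omega$ and $[\zeta]_\rho$ are at most $2C\kappa$.

Fix $\kappa$ small. The supremum norms of $p$, $\nabla p$ and $\zeta$ tend to $0$ with $r$, while the right side of (14) tends to $\infty$ along a sequence $r\downarrow0$. So Lemma 4.3 holds for the new norms, and the Baire argument is unchanged. □

Given a non-Lipschitz modulus $\rho$, choose $r_k\downarrow0$ with $\rho(r_k)\ge4^kr_k$. Proposition 6.1 applies with $\omega(t)=\sum_k2^{-k}\min\{1,t/r_k\}$. Hence the Lipschitz condition in Theorem 2.1(a) cannot be replaced by any non-Lipschitz modulus, even for $C^1$ functions.

### 6.2. The assumptions in Theorem 2.3

By Theorem 1.1, the exceptional directions cannot be removed altogether.

The assumption on $\omega$ is also necessary. Suppose that $\nabla f$ is Lipschitz and that, at each point, $f_+^{\prime u}(x;h,h)<0$ for at most one $h\in S_X$. On a line with unit direction $h$, the slope of $f$ is Lipschitz. Wherever its derivative exists, it equals both $f_+^{\prime u}(x;h,h)$ and $f_+^{\prime u}(x;-h,-h)$, and so it is nonnegative. Thus $f$ is convex.

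### 6.3. Strict convexity

For a locally Lipschitz $f$, consider the sets
$$t^{-1}\langle\partial_cf(x+th)-\partial_cf(x),h\rangle.$$
Let $f_+^{\prime l}(x;h,h)$ be the lower limit of their infima as $t\downarrow0$. Let $f_+^{\prime U}(x;h,h)$ and $f^{\prime U}(x;h,h)$ be the upper limits of their suprema as $t\downarrow0$ and as $t\to0$, respectively.

By [**11**, Theorem 4.2], a locally Lipschitz $f$ on an open convex $U\subset X$ is strictly convex if and only if

(i) $f_+^{\prime l}(x;h,h)\ge0$ on $U\times S_X$;

(ii) for each line $\ell$ with unit direction $h$, the inequality $f^{\prime U}(\cdot\,;h,h)>0$ holds on a dense subset of $\ell\cap U$.

Every continuous convex function satisfies (i), because its subdifferential is monotone. So, under the assumptions of Theorem 2.1, condition (i) can be replaced by (2).

On the other hand, the function in Theorem 2.3 has $f^{\prime U}\equiv+\infty$ on $X\times S_X$ and therefore satisfies (ii). Adding (ii) thus does not make one exceptional direction per point admissible.

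Pastor asked in [**11**, Section 5.1] whether $f_+^{\prime U}$ can replace $f_+^{\prime l}$ in (i) for regular functions. The answer is affirmative and follows quickly from his Theorem 1.1 above.

**Proposition 6.2.** *A regular function $f$ on an open convex set $U\subset X$ is strictly convex if and only if it satisfies* (ii) *and $f_+^{\prime U}(x;h,h)\ge0$ on $U\times S_X$.*

*Proof.* Necessity follows from $f_+^{\prime l}\le f_+^{\prime U}$. For sufficiency, regularity gives
$$f_+^{\prime U}(x;h,h)=\limsup_{t\downarrow0}\frac{f'(x+th;h)+f'(x;-h)}t .$$
This equals $f_+^{\prime u}(x;h,h)$ whenever $f'(x;-h)=-f'(x;h)$.

A function of one variable has only countably many points where its two one-sided derivatives exist and differ [**15**, Chapter IX]. Hence, on each line with direction $h$, we have $f_+^{\prime u}(\cdot\,;h,h)\ge0$ outside a countable set. By Theorem 1.1, $f$ is convex. It therefore satisfies (i), and together with (ii) this gives strict convexity. □

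## REFERENCES

**1.** O. Alvarez, J.-M. Lasry and P.-L. Lions, *Convex viscosity solutions and state constraints*, J. Math. Pures Appl. **76** (1997), 265–288.

**2.** S. Banach, *Über die Baire'sche Kategorie gewisser Funktionenmengen*, Studia Math. **3** (1931), 174–179.

**3.** M. Bardi and F. Dragoni, *Convexity and semiconvexity along vector fields*, Calc. Var. Partial Differential Equations **42** (2011), 405–427.

**4.** D. Bednařík and K. Pastor, *On characterization of convexity for regularly locally Lipschitz functions*, Nonlinear Anal. **57** (2004), 85–97.

**5.** N.H. Chieu and N.Q. Huy, *Second-order subdifferentials and convexity of real-valued functions*, Nonlinear Anal. **74** (2011), 154–160.

**6.** F.H. Clarke, *Optimization and nonsmooth analysis*, Wiley, New York, 1983.

**7.** I. Ginchev and V.I. Ivanov, *Second-order characterizations of convex and pseudoconvex functions*, J. Appl. Anal. **9** (2003), 261–273.

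**8.** D. Hruška, D. Pokorný and M. Rmoutil, *On removable sets for convex functions II*, arXiv:2612.18556 (2026).

**9.** L.R. Huang and K.F. Ng, *On lower bounds of the second-order directional derivatives of Ben-Tal, Zowe, and Chaney*, Math. Oper. Res. **22** (1997), 747–753.

**10.** V. Jarník, *Über die Differenzierbarkeit stetiger Funktionen*, Fund. Math. **21** (1933), 48–58.

**11.** K. Pastor, *Characterization of strict convexity for locally Lipschitz functions*, Rocky Mountain J. Math. **39** (2009), no. 6, DOI:10.1216/RMJ-2009-39-6-2029.

**12.** V.T. Phat, *New characterizations of nonsmooth convex functions via generalized derivatives*, arXiv:2603.24951 (2026).

**13.** V.T. Phat and R.T. Rockafellar, *Convexity characterizations of functions and sets via variational modulus of convexity*, arXiv:2611.39392 (2026).

**14.** D. Pokorný and M. Rmoutil, *On removable sets for convex functions*, arXiv:1309.1304 (2013).

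**15.** S. Saks, *Theory of the integral*, 2nd ed., Monografie Matematyczne, Warsaw, 1937.

**16.** L.C. Young, *An inequality of the Hölder type, connected with Stieltjes integration*, Acta Math. **67** (1936), 251–282.
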